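\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\title{A Short Proof of the Dichotomy for Manipulating Round Robin Competitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A coalition of teams can try to choose the winner of a round robin
competition by throwing games. A theorem of Russell and Walsh says that
deciding whether it can succeed is polynomial if the normalized scoring model
is $\{(i,n-i)\mid 0\le i\le n\}$, and NP-complete for every other model. Their
argument rests on Kern and Paulusma's classification of sports elimination
problems. We give a short direct proof for every fixed finite model with
rational scores and no dominated outcomes. One reduction covers all the hard
models, with no case analysis. If dominated outcomes are added, hardness
persists, but the polynomial half can fail unless P${}={}$NP.
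\end{abstract}

\section{Introduction}

Bartholdi, Tovey and Trick \cite{btt} suggested that computational complexity
might protect an election from strategic voters. Russell and Walsh \cite{rw}
asked whether it protects a sporting competition from teams that lose on
purpose. For fixed cups, it does not. For round robins, the answer depends on
how games are scored. Constructive manipulation is polynomial under chess
scoring, for example, but NP-complete when a win is worth three points and a
draw one. This dichotomy \cite[Theorem~3]{rw} is the result that we set out to
simplify. It appears below as Theorem~\ref{main}.

The closest earlier work concerns the \emph{elimination problem}, which asks
whether a team can still win a partly played league. Schwartz \cite{schwartz}
solved the win-loss case with network flows. Bernholt et al.~\cite{bghs} and
Kern and Paulusma \cite{kp01} proved the three-point rule hard, and Kern and
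Paulusma \cite{kp04} then classified all scoring models. Russell and Walsh
regard the manipulable games as unplayed and quote this classification. Their
proof, the only one we know of, therefore depends on both halves of the
theorem of \cite{kp04}. It also leaves a step open. Hardness requires turning
elimination instances into manipulation instances, where the scores come from
a complete round robin and \emph{every} game within the coalition can be
changed. No such translation is given in \cite{rw}.

We bypass the elimination problem. An unplayed game can end in any way, but a
game thrown to a team outside the coalition moves in one direction from a
result that the reduction is free to choose. We can thus isolate the two
smallest score increments and ignore the rest of the model. Games within the
coalition are kept fixed by making their fair results minimize a weighted sum
of scores. The only outside fact needed for the dichotomy is that numerical
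matching with target sums is NP-complete. We do not reprove the theorem of
Kern and Paulusma.

Several ingredients are borrowed. The gadget that accepts two small items or
one large item comes from the hardness proofs of Lenstra, Shmoys and Tardos
\cite{lst} for scheduling. Davies et al.~\cite{dknw} and Betzler et
al.~\cite{bnw} used numerical matching to show that Borda elections are hard
to manipulate. We equalize scores by the classical method of differences, as
in Rosa \cite{rosa}. The polynomial case is the usual augmenting path argument
for orientations with degree bounds, a problem that goes back to Hakimi
\cite{hakimi}.

For completeness, we also prove the results of \cite{rw} on fixed cups, on
destructive manipulation, and on throwing the fewest games under win-loss
scoring. Each takes one paragraph by standard methods, and we claim no novelty
for them. We do not revisit reseeding or double elimination.

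\section{Background}

There are $m$ teams. A \emph{fixed cup} is a binary tree with the teams at its
leaves. At each internal node, the winners of the two children meet and one of
them advances. In a \emph{round robin}, every two teams meet once, and a team
\emph{wins} if nobody collects more points than it does.

The \emph{scoring model} of a round robin is a fixed finite list of outcomes
\[
S=\{(\alpha_0,\beta_0),\dots,(\alpha_n,\beta_n)\},\qquad
\alpha_0<\dots<\alpha_n,\quad \beta_0>\dots>\beta_n,\quad n\ge1 .
\]
Outcome $i$ gives $\alpha_i$ points to the host and $\beta_i$ to the guest.
Venues are part of the input, and are irrelevant if $S$ is symmetric. The
ordering says that no outcome is \emph{dominated}, that is, gives both teams
at least as much as another outcome does. Section~\ref{dominated} examines
this convention. Scores are rational. By scaling them, subtracting a common
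constant and, if necessary, exchanging the words host and guest, we may take
them to be non-negative integers with $\beta_n=0$.

The \emph{steps} of $S$ are the positive numbers $\alpha_i-\alpha_{i-1}$ and
$\beta_{i-1}-\beta_i$. We call $S$ \emph{uniform} if all its steps are equal.
Equivalently, translating and rescaling $S$ normalizes it to
$\{(i,n-i)\mid 0\le i\le n\}$. A team beats another \emph{outright} if it gets
the best outcome for its side.

\section{Manipulating the Tournament}

We use the model of \cite{rw}. The input gives the \emph{fair} outcome of
every game and a coalition $C$. Teams in $C$ are \emph{members} and the rest
are \emph{outsiders}. A member may \emph{throw} a game by moving to an outcome
in which it earns no more and its opponent earns no less. A game between two
members can have any outcome, and a game between two outsiders cannot change.
A manipulation is \emph{constructive} if it makes a given team $w$ win, and
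\emph{destructive} if it stops $w$ from winning.

\subsection{Cup Competitions}

The recurrence below is that of Conitzer, Sandholm and Lang \cite{csl}, with
costs added as in \cite{rw}.

\begin{theorem}\label{cup}
In a fixed cup, $O(m^2)$ arithmetic operations suffice to decide constructive
and destructive manipulation and to find the fewest games that must be thrown.
\end{theorem}

\begin{proof}
Let $t(u,v)$ be $0$ if $u$ beats $v$ fairly, $1$ if it does not but $v\in C$,
and $\infty$ otherwise. Let $f(u,c)$ be the fewest thrown games that make $u$
win at node $c$, so that $f=0$ at the leaves. If $c$ has children $a$ and $b$,
with $u$ below $a$, then
\[
f(u,c)=f(u,a)+\min_{v\text{ below }b}\bigl(f(v,b)+t(u,v)\bigr),
\]
because the two subtrees share no game. Each ordered pair of teams is examined
once. At the root, the answers are the value for $w$ and the least value for
any other team. \qed
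\end{proof}

\subsection{Round Robin Competitions}

We need two lemmas. The first is the only place where non-uniformity is used.

\begin{lemma}\label{switch}
Suppose that $S$ is not uniform. There are steps $d$ and $D$, a sum of steps
$\sigma$, and two choices of venue and fair outcome for a game between an
outsider and a member, called \emph{small} and \emph{large}, with the
following property. An outsider gains at most $\sigma$ from two small games
and one large game exactly when
\begin{itemize}
\item only small games are thrown, if any, each costing its member $d$ points,
or
\item only the large game is thrown, costing its member $D$ points.
\end{itemize}
\end{lemma}

\begin{proof}
Let $e<E$ be the two smallest values of a step, and put $\sigma=\max(2e,E)$,
which is less than $e+E$. In a small game, the outsider takes a side that has
a step $e$, and starts just below the highest such step on that side. In a
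large game, it starts just below a step $E$. Let $d$ and $D$ be the member's
losses when the outsider climbs these steps. Climbing twice in one game gains
the outsider at least $e+E$, and so does climbing in both a small and a large
game. The remaining options gain at most $\sigma$. \qed
\end{proof}

The second lemma lets us prescribe the standings. Its \emph{offsets} are given
as explicit sums of terms $\pm s$, where each $s$ is a step.

\begin{lemma}\label{pad}
Given a round robin, a coalition $C$ and an offset $h(u)$ for each team $u$,
we can add outsiders in polynomial time so that, for some $T$,
\begin{itemize}
\item each original team $u$ has $T+h(u)$ points, and
\item each added team either has exactly $T$ points, or has at most $T$ points
and beats every member outright.
\end{itemize}
\end{lemma}

\begin{proof}
Put $r=\sum_u|h(u)|$ and $W=\alpha_n-\alpha_0$, a sum of steps. Let
$h'(u)=h(u)+rW$ for members and $h'(u)=h(u)$ for outsiders.

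First, add a \emph{bank} $g$ that beats every member outright. For each term
$s$ of each $h'(u)$, add a new team $f$. Set the game between $u$ and $f$ so
that a move to an adjacent outcome would change the score of $u$ by $s$. Set
the game between $g$ and $f$ to allow the reverse move, with $g$ in the role
of $u$. Together, these moves would transfer $s$ points from $g$ to $u$ and
leave $f$ unchanged. We do not make them yet.

Next, we make all scores equal. Let $k$ be the number of teams so far and $M$
the largest score in $S$. Take the least odd $N>2\max(k+k^3,(k+r)M)$, put the
$i$th team at position $i+ki^2$ of $\mathbb Z_N$, and fill the other positions
with new teams. For $i<j\le k$, the distance $(j-i)+k(j^2-i^2)$ determines
$j-i$, its remainder modulo $k$, and then $j+i$. Hence at most one game has
been set at each distance $\ell$, where $1\le\ell<N/2$. Copy that game, or an
arbitrary one if there is none, to all the pairs $(p,p+\ell)$. Every team
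plays each side of it once, so all teams have the same score $T_0$. Each game
awards at least one point, so $T_0\ge(N-1)/2\ge(k+r)M$. Now make the
transfers. Each original team $u$ has $T_0+h'(u)$ points, the bank has at most
$T_0+r$, and the others have $T_0$.

Finally, add $r$ teams that are guests of all $N$ earlier teams. They beat the
members and the bank outright, lose outright to the rest, and play each other
arbitrarily. As $\beta_n=0$, each of them scores at most $(k+r)M\le T_0$. The
members and the bank gain $r\alpha_n-rW$, and the other earlier teams gain
$r\alpha_n$. So $T=T_0+r\alpha_n$ is as required. \qed
\end{proof}

\begin{theorem}[Russell and Walsh]\label{main}
Fix a finite rational scoring model $S$ with no dominated outcomes.
Constructive manipulation of a round robin can be decided in polynomial time
if $S$ is uniform, and is NP-complete if it is not.
\end{theorem}

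\begin{proof}
\emph{Uniform models.}
Let every step be $\delta$. Give $w$ its best permitted outcome in each of its
games, which also minimizes its opponents' scores. Let $T$ be its total. Among
the other teams, draw an arc $v\to v'$ if their game may be moved one step
from its current outcome in favour of $v'$. While some team $u$ is above $T$,
let $R$ be the set of teams reachable from $u$, including $u$.

If a team in $R$ has at most $T-\delta$ points, move the games on a path from
$u$ to that team. This passes $\delta$ points between the two ends and changes
no other score. No team is pushed above $T$, so this happens $O(m^2)$ times.
If there is no such team, manipulation is impossible. Indeed, scores change in
multiples of $\delta$, so no team in $R$ can afford to gain, while $u$ must
lose points. But the total of $R$ cannot fall: games within $R$ have constant
sum, and all other games already give $R$ as little as is permitted.

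\medskip\noindent\emph{Other models.}
The problem is clearly in NP. We reduce from \emph{numerical matching with
target sums}, which is NP-complete \cite[Problem SP17]{gj}. Given lists
$X,Y,Z$ of $q$ positive integers each, it asks whether their entries can be
partitioned into triples $(x,y,z)\in X\times Y\times Z$ with $x+y=z$. We may
assume that $\sum X+\sum Y=\sum Z$.

For each list, create one member for each distinct value $u$ in it, and let
$\mu(u)$ be the multiplicity of $u$ in that list. For each of the $q^2$ pairs
of entries $(x,y)$ whose sum $z$ occurs in $Z$, create an outsider called a
\emph{switch}. It plays small games against $x$ and $y$ and a large game
against $z$, and beats the other members outright. Let $\nu(z)$ be the number
of switches with sum $z$. The team $w$ is an outsider that beats every member
outright. Games between outsiders are arbitrary. Give $w$ offset $0$ and each
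switch offset $-\sigma$. The members get the following offsets and weights,
for a positive integer $K$.
\[
\renewcommand{\arraystretch}{1.3}
\setlength{\arraycolsep}{8pt}
\begin{array}{c|ccc}
u & x\in X & y\in Y & z\in Z\\ \hline
h(u) & \mu(x)\,d & \mu(y)\,d & (\nu(z)-\mu(z))\,D\\
\lambda_u & (K+x)/d & (K^2+y)/d & (K^2+K+z)/D
\end{array}
\]

The fair outcome between two members, at an arbitrary venue, is the one that
minimizes
\[
\Phi=\sum_{u\in C}\lambda_u\cdot\mathrm{score}(u).
\]
We choose $K$ so that all these minimizers are unique. A tie between two
outcomes of the game between $u$ and $v$ fixes the ratio
$\lambda_u/\lambda_v$. This excludes at most two values of $K$, since the
numerators are distinct monic polynomials in $K$ of degree at most two. So one
of the first $O(q^2)$ positive integers will do.

Now apply Lemma~\ref{pad}. The score of $w$ is fixed at $T$. A game against an
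added team either cannot be thrown or would lift that team above $T$. Thus the
coalition must use its internal games and the small and large games. It
succeeds exactly when each member $u$ drops at least $h(u)$ points and each
switch gains at most $\sigma$.

Given a partition into triples, throw both small games at the $q$
corresponding switches and the large game at every other switch, as in
Lemma~\ref{switch}. Each member $u$ drops exactly $h(u)$, and $w$ wins.

Conversely, suppose that $w$ wins. Define the \emph{worth} of a switch as
$d\lambda_x+d\lambda_y=D\lambda_z$. Since $\sum X+\sum Y=\sum Z$, the terms
containing $\mu$ cancel in $\sum_{u\in C}\lambda_uh(u)$, leaving
\[
\sum_{u\in C}\lambda_u h(u)=\sum_z\nu(z)\,D\lambda_z
=\text{the total worth of the switches}.
\]
So $\Phi$ falls by at least the total worth. By Lemma~\ref{switch}, each
switch lowers $\Phi$ by at most its own worth, and any change to a game
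between members raises $\Phi$. Equality must therefore hold throughout. No
game between members changes, each switch takes either both small games or its
large game, and each member $u$ drops exactly $h(u)$. Hence each value $u$
occurs at exactly $\mu(u)$ of the switches that take their small games. These
switches give the required partition. \qed
\end{proof}

\begin{example}
Football uses $S=\{(0,3),(1,1),(3,0)\}$. A small game is one that the member
would win but may draw, and a large game is one that it would draw but may
lose. Here $d=2$, $D=1$ and $\sigma=2$. A switch trails $w$ by two points, so
it can accept the two draws or the one win.
\end{example}

Stopping a team from winning is easy in every model.

\begin{theorem}
For any fixed finite rational scoring model, destructive manipulation of a
round robin can be decided in polynomial time.
\end{theorem}

\begin{proof}
For each $u\ne w$, the difference $\mathrm{score}(u)-\mathrm{score}(w)$ is a
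sum with one term per game. Maximize the terms separately, and accept if the
sum is positive for some $u$. \qed
\end{proof}

\section{Minimizing Manipulations}

Theorem~\ref{cup} already counts thrown games in a cup. For round robins, we
try every final score for $w$, as Faliszewski et al.~\cite{fhhr} do for
bribery in Copeland elections. This removes the greedy phase used in
\cite{rw}.

\begin{theorem}
Under the scoring model $\{(0,1),(1,0)\}$, the fewest thrown games that make
$w$ win a round robin can be found in polynomial time.
\end{theorem}

\begin{proof}
Fix $T\in\{0,\dots,m-1\}$. Let each team supply one unit of flow for each of
its fair wins. Whenever a member $u$ beats $v$, add an arc $u\to v$ with
capacity and cost $1$. Join every team to a sink by an arc of capacity $T$ and
cost $0$, and require the arc from $w$ to be full. In an integral flow, the
unit-cost arcs in use are the thrown games, and each team sends its final
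score to the sink. These flows are therefore exactly the manipulations in
which $w$ wins with $T$ points. An integral flow of minimum cost, if one
exists, can be found in polynomial time \cite{amo}. Take the best over all
$T$. \qed
\end{proof}

\section{Dominated Outcomes}\label{dominated}

This section is not needed for the proofs above. Suppose that games may end in
dominated outcomes, and that normalization is taken to replace $S$ by its set
$S^*$ of undominated outcomes. We show that the hardness half of
Theorem~\ref{main} survives this wider reading, but the polynomial half does
not unless P${}={}$NP.

If $S^*$ is not uniform, run the reduction for $S^*$, with $w$ hosting every
member. Each member may now be able to give $w$ extra points, up to some
constant $b\ge0$, without changing its own score, and it is always best to
give all $b$. Create members for unused values of $X$, with $\mu=0$, until $d$
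divides $|C|$. Then $-b|C|$ is a valid offset. We assign it to $w$, which
therefore finishes on $T$. In any other game, a manipulated outcome can be
replaced by an outcome of $S^*$ that gives neither team more. The replacement
is permitted because the fair outcome lies in $S^*$. The reduction thus
remains correct.

Now take the ice hockey model $\{(2,0),(2,1),(1,2),(0,2)\}$, for which
$S^*=\{(2,0),(0,2)\}$ is uniform. Let the member win a small game by two
points to one, and a large game by two points to none. Use $S^*$ for every
other choice in the construction. The only useful throw of a small or large
game is to an outright defeat, which gains the switch one or two points
respectively. This gives the options of Lemma~\ref{switch} with
$d=D=\sigma=2$. The copying in Lemma~\ref{pad} gives every member one
one-point defeat against an added team for each small game, and the member can
discard that point without helping its opponent. Add the number of small
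games, which is even, to every member's offset. Once these points are
discarded, the proof proceeds as before, and manipulation is NP-complete. So
the polynomial half must be read as it is used in the proof in \cite{rw}, with
the games themselves scored in the uniform model.

\section{Conclusions and Open Problems}

The round robin dichotomy does not need the classification of elimination
problems. For a fixed model with no dominated outcomes, equal steps let points
travel along paths, while two different steps give a switch that encodes
numerical matching. Two questions are not settled here. One is to classify the
models with dominated outcomes whose undominated part is uniform. The other is
to find the exact dependence of the running time on the size of the coalition,
which grows with the input in our reduction.

\end{document}
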